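\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\gap}{gap}

\title{One Ordering, Every Subgame: The Quasi-Polynomial\\ Complexity of Sleeping Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated symmetric zero-sum games with \emph{sleeping actions}. In each round an adversary makes some of the $K$ actions available. The learner sees its own payoff, but neither the payoff matrix nor the opponent's move. Gaillard, Saha and Dan asked whether their internal regret algorithm learns the equilibrium of every subgame. We show that it does not, and we determine how much time the task requires.

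We first prove that a single ordering of tuples of $O(\log K/\eps^2)$ actions solves all $2^K-1$ subgames: the first available tuple is always an $\eps$-equilibrium. This gives an algorithm with regret $\eps T+K^{O(\log K/\eps^2)}$ against any opponent, in time $K^{O(\log K/\eps^2)}$ per round. Existing methods need exponential total time. Conversely, if learning with errors is exponentially hard, regret $\eps T$ requires time $K^{\Omega(\log K/(\log\log K)^2)}$, even for $\eps=0.99$, i.i.d.\ availabilities and an opponent who always plays an equilibrium. At constant accuracy the complexity is therefore $K^{(\log K)^{1-o(1)}}$ under this assumption. The algorithm extends to all zero-sum games with known subgame values, and it can be combined with $O(\sqrt{KT\log K})$ internal sleeping regret.
\end{abstract}

\section{Introduction}

In a multi-armed bandit with \emph{sleeping} arms, only a subset $S_t$ of the $K$ arms can be played in round $t$ \cite{BM,KNS}. Efficient algorithms compete with the best policy when the losses are i.i.d.\ \cite{KNS}, or when the availabilities are i.i.d.\ and independent of the losses \cite{SGV,SZ}. In both cases, the set $S_t$ does not change which of two arms is better.

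This fails as soon as the losses come from a competitor. Suppose two services recommend items from the same changing catalogue, and each learns only whether its item was preferred. What is in stock determines what the rival shows, and hence which item is good. Each $S_t$ defines its own subgame, and the learner may never meet the same subgame twice.

Gaillard, Saha and Dan \cite{GSD} introduced internal sleeping regret and an algorithm, SI-EXP3, that minimizes it. They observed that it performs well on small symmetric games of this kind. They asked whether it converges to the equilibrium of each subgame, or has sublinear regret against an opponent who plays these equilibria. The underlying question is whether \emph{any} efficient learner can play all subgames well from its own payoffs alone. Our contributions are as follows.

\begin{itemize}
\item \textbf{Limits of Internal Regret.} SI-EXP3 stays bounded away from equilibrium in a game with four actions (Prop.~\ref{prop:four}). Moreover, tiny regret against any fixed polynomial number of deviations is compatible with losing $99\%$ of the rounds (Prop.~\ref{prop:phi}). Both results are unconditional.

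\item \textbf{One Ordering for All Subgames.} Every game has an ordering of $O(\log K/\eps^2)$-tuples of actions whose first available tuple is an $\eps$-equilibrium, whatever the available set (Thm.~\ref{thm:order}).

\item \textbf{Algorithm Design and Regret.} The algorithm Tuple-Level brings the average regret down to $\eps$ in total time $K^{O(\log K/\eps^2)}$, against adaptive availabilities and an adaptive opponent (Thm.~\ref{thm:upper}).

\item \textbf{A Matching Lower Bound.} Under exponential hardness of learning with errors (LWE), time $K^{\Omega(\log K/(\eps(\log\log K)^2))}$ is necessary for $1/\mathrm{polylog}(K)\le\eps\le0.99$ (Thm.~\ref{thm:lower}). For constant $\eps$ the exponents match up to a factor $O((\log\log K)^2)$.

\item \textbf{Extensions.} The upper bound holds for non-symmetric games when the subgame values are revealed (Cor.~\ref{cor:general}). It can also be achieved together with the internal regret rate of SI-EXP3 (Thm.~\ref{thm:both}).
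\end{itemize}

\textbf{Related Works.}
Competing with the best ordering of arms, when both losses and availabilities are adversarial, is at least as hard as learning DNF formulas \cite{KS}. Emamjomeh-Zadeh et al.\ \cite{EWLK} give efficient multiplicative approximations. Our update rule is a noise-tolerant version of their \textsc{Level} algorithm, whose demotion idea also appears in the online learning of decision lists \cite{HSW}.

The closest work on games is by Schwarz et al.\ \cite{SLSL}. They compute equilibria when the players' availability sets are private, stochastic and independent of each other, and they show that internal sleeping regret does not ensure convergence there. Independence makes the payoffs depend only on the marginal distributions of play. Our sets are shared and adversarial, so no such reduction is available. Without sleeping, unknown games have been studied with the opponent's moves observed \cite{FKT,OLO} and hidden \cite{TWYS,ILMTW}. Kosoy and Pathak \cite{KP} study computation in the related model of robust bandits.

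Logarithmically sparse strategies for a \emph{single} game are due to Alth\"ofer \cite{Alt} and Lipton and Young \cite{LY}. Thm.~\ref{thm:order} combines an adaptive form of their sampling argument with Rivest's greedy construction of decision lists \cite{Riv}. It is similar in spirit to the quasi-polynomial decision trees of \cite{EH}. Our hard games use the inner product protocol of Aaronson and Wigderson \cite{AW}, the sum-check protocol \cite{LFKN}, and competing provers \cite{FK}. Deriving hardness of learning from decryption follows \cite{KV,KSh}. The new ingredient is a payoff rule under which all wrong answers lose exactly the same expected amount.

\section{Problem Formulation}\label{sec:prob}

\paragraph{Problem Setting: Sleeping Games.}
A \emph{game} is an antisymmetric matrix $P\in[-1,1]^{K\times K}$, with $K\ge2$, where $P(i,j)$ is the gain of action $i$ against action $j$. For nonempty $S\subseteq[K]$ and a distribution $x\in\Delta(S)$, let
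\[
\gap_S(x):=\max_{j\in S}\ \sum_{i}P(j,i)\,x(i).
\]
We call $x$ an \emph{$\eps$-equilibrium} of $S$ if $\gap_S(x)\le\eps$, and an \emph{equilibrium} if this holds with $\eps=0$. By the minimax theorem, every $S$ has an equilibrium. Logarithms are natural.

The learner does not know $P$. In round $t$:
\begin{enumerate}
\item An adversary reveals a nonempty set $S_t\subseteq[K]$.
\item The opponent secretly chooses $y_t\in\Delta(S_t)$.
\item The learner draws $k_t\in S_t$. Independently, a loss vector $\ell_t\in[-1,1]^K$ is drawn with mean $\mu_t(i):=\sum_j y_t(j)P(j,i)$. The learner observes only $\ell_t(k_t)$.
\end{enumerate}
Both $S_t$ and $y_t$ may depend on $P$ and on the whole past, including the learner's state. For example, $\ell_t(i)$ may be $P(j_t,i)$ with $j_t\sim y_t$, or a $\pm1$ outcome with that mean. We call the latter \emph{win/lose feedback}. A \emph{Nash opponent} always chooses an equilibrium of $S_t$.

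\begin{defn}[Subgame Regret]
Since every subgame has value zero, the subgame regret is $R_T:=\sum_{t=1}^T\ell_t(k_t)$.
\end{defn}

This quantity covers both parts of the question in \cite{GSD}. Against an opponent who best-responds to the learner's mixed strategy $x_t$, we have $\E[R_T]=\E\sum_t\gap_{S_t}(x_t)$. Against a Nash opponent, $\mu_t$ is nonnegative on $S_t$ and vanishes on the support of every equilibrium. In that case $\E[R_T]$ is exactly the policy regret.

\subsection{Existing Approaches for Sleeping Games}\label{sec:base}

Known techniques give the first three rows below (see App.~\ref{app:base}).

\begin{center}
\begin{tabular}{llll}
\toprule
Method & Opponent's move & Regret & Time per round\\
\midrule
Copycat \cite{FKT} & observed & $O(K\sqrt T)$ & polynomial\\
One EXP3 per set \cite{ACFS} & hidden & $O(\sqrt{2^KKT\log K})$ & polynomial\\
EXP4 over games \cite{ACFS} & hidden & $O(\sqrt{K^3T\log T})$ & $T^{O(K^2)}$\\
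Tuple-Level (Thm.~\ref{thm:upper}) & hidden & $\eps T+K^{O(\log K/\eps^2)}$ & $K^{O(\log K/\eps^2)}$\\
\bottomrule
\end{tabular}
\end{center}

So polynomially many rounds contain enough information, and polynomial time suffices if the opponent is observed. With a hidden opponent, both known methods need total time exponential in $K$ to guarantee anything nontrivial.

\subsection{Relation to Internal Sleeping Regret}

The internal sleeping regret of \cite{GSD} is
\[
R_T^{\mathrm{int}}(i\to j):=\sum_{t=1}^T\big(\ell_t(k_t)-\ell_t(j)\big)\one\{k_t=i,\ j\in S_t\}.
\]
SI-EXP3 keeps positive weights $\rho_{ij}$, determined before $S_t$ is revealed. Its fixed-point equation says that its strategy $p_t$ is stationary for the Markov chain on $S_t$ with rates $\rho_{ij}$. Such strategies cannot approximate the equilibria of all subgames together.

\begin{prop}\label{prop:four}
There are a game with $K=4$ and a constant $c_0>0$ with the following property. If the $S_t$ are independent uniform nonempty sets, then SI-EXP3 has $\E[\gap_{S_t}(p_t)]\ge c_0$ for every $t$, every learning rate and every opponent. In particular, a best-responding opponent forces $\E[R_T]\ge c_0T$.
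\end{prop}

One could try a richer notion of regret. A \emph{deviation} is a map $(S,i)\mapsto\phi(S,i)\in S$, and the regret against it is $\sum_t\big(\ell_t(k_t)-\ell_t(\phi(S_t,k_t))\big)$. Internal sleeping regret uses fewer than $K^2$ deviations.

\begin{prop}\label{prop:phi}
There is $c>0$ such that the following holds for all large $K$, with $M=K^{c\log K/\log\log K}$. For every family of at most $M$ deviations, there is a game with i.i.d.\ availabilities and a Nash opponent in which uniform play on $S_t$ has expected regret at most $T/M$ against each deviation in the family, and yet $\E[R_T]\ge0.99\,T$.
\end{prop}

Both propositions are proved in App.~\ref{app:prob}.

\section{Tuple-Level: An Algorithm for Playing Every Subgame}\label{sec:alg}

\subsection{One Ordering for All Subgames}

Call a tuple $u\in[K]^D$ \emph{awake} in $S$ if all its entries lie in $S$. Let $x_u$ be the distribution of a uniformly chosen entry of $u$. For an ordering $\sigma$ of $[K]^D$, let $\sigma(S)$ be the first tuple that is awake in $S$.

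\begin{theorem}\label{thm:order}
Let $\eps>0$ and $D>2\log K/\eps^2$. For every game there is an ordering $\sigma$ of $[K]^D$ such that
\[
\gap_S\big(x_{\sigma(S)}\big)\le\eps\qquad\text{for every nonempty }S\subseteq[K].
\]
\end{theorem}

The proof is in App.~\ref{app:order}. Sparsifying each subgame separately is not enough, because a tuple chosen for one set is awake in many others, where it may be badly beaten. Instead, we draw each new entry from an equilibrium of the \emph{union} of all unserved sets that contain the previous entries. This union shrinks as the tuple grows. Any action that can eventually face the tuple has therefore been guarded against at every step.

The length is optimal in $K$, since there are tournaments in which any $\Omega(\log K)$ actions are all beaten by a common action \cite{Erd}.

\subsection{Algorithm: Tuple-Level}

Thm.~\ref{thm:order} turns the game into a sleeping bandit whose arms are tuples. Competing with an arbitrary ordering is hard in general. Here, however, we know that the good ordering has small expected loss in \emph{every} round. The algorithm therefore keeps using a tuple until its losses contradict this, and then demotes it. It never estimates $P$ or computes $\sigma$.

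\begin{algorithm}[h]
\caption{Tuple-Level}\label{alg:tl}
\begin{algorithmic}[1]
\STATE \textbf{input:} accuracy $\eps\in(0,1)$, confidence $\delta\in(0,1)$
\STATE \textbf{init:} $D=\lfloor8\log K/\eps^2\rfloor+1$, \ $N=K^D$, \ $b=\eps^{-1}\log(N/\delta)$
\STATE Give each $u\in[K]^D$ level $\lambda(u)=1$ and account $z(u)=0$
\FOR{$t=1,2,\dots$}
\STATE Observe $S_t$. Let $u_t$ be an awake tuple of lowest level, breaking ties lexicographically
\STATE Play $k_t\sim x_{u_t}$ and set $z(u_t)\leftarrow z(u_t)+\ell_t(k_t)-\eps$
\STATE If $z(u_t)>b$, set $\lambda(u_t)\leftarrow\lambda(u_t)+1$ and $z(u_t)\leftarrow0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis of Tuple-Level}

\begin{theorem}\label{thm:upper}
For every game, availability adversary and opponent, with probability at least $1-\delta$, Tuple-Level satisfies
\[
R_T\le\eps T+N^2(b+1)\qquad\text{for all }T\ge1.
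\]
Each round takes $O(DN)$ operations, where $N=K^{O(\log K/\eps^2)}$.
\end{theorem}

The proof is in App.~\ref{app:upper}.

\begin{remark}
Run the algorithm with both parameters equal to $\eps/3$. Then $\E[R_T]\le\eps T$ for all $T$ beyond a threshold $K^{O(\log K/\eps^2)}$, and reaching this threshold takes total time $K^{O(\log K/\eps^2)}$. Against a best-responding opponent, the expected average equilibrium gap of the strategies played is then at most $\eps$, even if no subgame has occurred twice.
\end{remark}

\section{Lower Bound: Quasi-Polynomial Time Is Necessary}\label{sec:lower}

For a dimension $n$, let $q$ be the least prime with $q\ge n^3$, and let $\F=\F_q$. An \emph{LWE sample} with secret $s_0\in\F^n$ is a pair $(a,\ip{s_0,a}+e)$. Here $a\in\F^n$ is uniform, and $e$ is a centred Gaussian of standard deviation $n$, rounded to an integer.

\begin{assumption}[Exponential hardness of LWE]\label{ass}
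There is $\kappa>0$ such that, for all large $n$, no circuit of size $2^{\kappa n}$ distinguishes independent LWE samples with a common uniform secret from independent uniform elements of $\F^{n+1}$ with advantage $1/n$.
\end{assumption}

These parameters are covered by Regev's quantum reduction from worst-case lattice problems \cite{Reg}. The known attacks take time $2^{\Theta(n)}$ \cite{HKM}. Below, running time includes the length of the learner's program.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass} holds. For every integer $C\ge1$ there is $c>0$ such that the following holds for all large $K$, all $\eps\in[(\log K)^{-C},0.99]$ and all $T\ge1$. If a learner's total running time over $T$ rounds is at most
\[
\exp\Big(\frac{c\,\log^2K}{\eps\,(\log\log K)^2}\Big),
\]
then $\E[R_T]>\eps T$ in some game with $K$ actions, i.i.d.\ availabilities, win/lose feedback and a Nash opponent.
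\end{theorem}

The idea is to let the game encode a key $s$ and the available set encode a ciphertext $z$. Each action claims a value for $\ip{s,z}$. An ordinary proof system would punish some false claims more than others, and the learner could use those differences to recover $s$ piece by piece. We therefore require exact equality.

\begin{defn}[Referee]
An \emph{$(m,\theta)$-referee} over a prime field $\F$ consists of a finite set of actions, a claim $c(i)\in\F$ for each action, a set of actions $S_z$ for each $z\in\F^m$, and a game $P_s$ for each $s\in\F^m$. For all $s,z$ there must be $y_{s,z}\in\Delta(S_z)$, supported on actions that claim $\ip{s,z}$, such that
\[
\sum_jy_{s,z}(j)P_s(j,i)=\theta\qquad\text{for every }i\in S_z\text{ with }c(i)\ne\ip{s,z}.
\]
The claims and the sets $S_z$ do not depend on $s$. They must be computable in time polynomial in $m$ and the number of actions.
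\end{defn}

\begin{lemma}\label{lem:base}
If $q>2h$, there is an $(h^2,\,1-2h/q)$-referee over $\F_q$ with $q^{3h}$ actions.
\end{lemma}

\begin{lemma}\label{lem:step}
If $q>4L$ and there is an $(m,\theta)$-referee over $\F_q$ with $K_0$ actions, then there is an $(Lm,\,\theta/(8L))$-referee with at most $q^{2L}K_0$ actions.
\end{lemma}

The first lemma fits a key of length about $\log^2K$ into $K$ actions. The second trades margin for key length. The lemmas and the theorem are proved in App.~\ref{app:lower}.

\begin{remark}[The term $\eps T$ cannot be removed]
Let $B=\exp(\log^CK)$ and fix $\alpha>0$. Under Assumption~\ref{ass}, no learner running in time $\mathrm{poly}(B,T)$ has regret at most $BT^{1-\alpha}$ against Nash opponents. To see this, apply Thm.~\ref{thm:lower} with $\eps=(\log K)^{-C}$ and $T=\lceil(B/\eps)^{1/\alpha}\rceil$. In particular, no polynomial-time algorithm, SI-EXP3 included, has regret $\mathrm{poly}(K)\,T^{1-\alpha}$ in the setting of the game experiments of \cite{GSD}.
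\end{remark}

\section{Implications: General Games and Simultaneous Guarantees}\label{sec:ext}

Symmetry is only needed so that the learner knows what loss to aim for. Consider any loss matrix $G\in[0,1]^{K\times K}$. In round $t$ the learner sees its own available rows $A_t$ and the opponent's available columns $B_t$. It plays a row and observes a loss $\ell_t(k_t)\in[0,1]$ with mean $(Gy_t)(k_t)$, where $y_t\in\Delta(B_t)$ is hidden. Let $v_t=\min_{x\in\Delta(A_t)}\max_{y\in\Delta(B_t)}x^\top Gy$.

\begin{cor}\label{cor:general}
If $v_t$ is revealed after each round, an algorithm with time $K^{O(\log K/\eps^2)}$ per round guarantees, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\big(\ell_t(k_t)-v_t\big)\le\eps T+K^{O(\log K/\eps^2)}\log(2/\delta)\qquad\text{for all }T.
\]
\end{cor}

Tuple-Level does not try to exploit a weak opponent. We can add this ability by making it one more expert in the construction of \cite{GSD}.

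\begin{theorem}\label{thm:both}
For $T\ge2$ and $\eps\in(0,1)$, there is one algorithm, using $K^{O(\log K/\eps^2)}$ operations per round, with both of the following guarantees.
\begin{enumerate}
\item In every adversarial sleeping bandit with losses in $[-1,1]$, and for all $i\ne j$,
\[
\E[R_T^{\mathrm{int}}(i\to j)]\le4\sqrt{KT\log K}+2\sqrt T.
\]
\item In every sleeping game, $\E[R_T]\le\eps T+K^{O(\log K/\eps^2)}\sqrt T\log T$.
\end{enumerate}
\end{theorem}

By the reductions in \cite{GSD}, this algorithm also has $\mathrm{poly}(K)\sqrt T$ external sleeping regret, and $\mathrm{poly}(K)\sqrt T$ ordering regret for i.i.d.\ losses. The proofs for this section are in App.~\ref{app:ext}.

\paragraph{Perspectives.}
Three questions remain open. \textbf{(i).} The exponent depends on the accuracy as $1/\eps^2$ in our upper bound and as $1/\eps$ in our lower bound. \textbf{(ii).} We do not know whether quasi-polynomial time suffices in non-symmetric games when the values $v_t$ are hidden. \textbf{(iii).} Our results do not decide whether SI-EXP3 has regret $o(T)$ against a Nash opponent when $K$ is fixed and $T\to\infty$. Running one EXP3 per set already achieves this weak property.

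\begin{thebibliography}{99}\small
\bibitem{AW} S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Trans. Comput. Theory}, 2009.
\bibitem{Alt} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.}, 1994.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{BM} A. Blum and Y. Mansour. From external to internal regret. \emph{JMLR}, 2007.
\bibitem{BC} S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem{EH} A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. \emph{Inf. Comput.}, 1989.
\bibitem{EWLK} E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo and D. Kempe. Adversarial online learning with changing action sets: efficient algorithms with approximate regret bounds. \emph{ALT}, 2021.
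\bibitem{Erd} P. Erd\H{o}s. On a problem in graph theory. \emph{Math. Gazette}, 1963.
\bibitem{FK} U. Feige and J. Kilian. Making games short. \emph{STOC}, 1997.
\bibitem{FKT} M. Feldman, A. Kalai and M. Tennenholtz. Playing games without observing payoffs. \emph{ICS}, 2010.
\bibitem{GSD} P. Gaillard, A. Saha and S. Dan. One arrow, two kills: an unified framework for achieving optimal regret guarantees in sleeping bandits. arXiv:2210.14998, 2022.
\bibitem{HSW} D. Helmbold, R. Sloan and M. Warmuth. Learning nested differences of intersection-closed concept classes. \emph{Mach. Learn.}, 1990.
\bibitem{HKM} G. Herold, E. Kirshanova and A. May. On the asymptotic complexity of solving LWE. \emph{Des. Codes Cryptogr.}, 2018.
\bibitem{ILMTW} S. Ito, H. Luo, A. Maiti, T. Tsuchiya and Y. Wu. Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.
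\bibitem{KS} V. Kanade and T. Steinke. Learning hurdles for sleeping experts. \emph{ACM Trans. Comput. Theory}, 2014.
\bibitem{KV} M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{J. ACM}, 1994.
\bibitem{KNS} R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. \emph{Mach. Learn.}, 2010.
\bibitem{KSh} A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{J. Comput. Syst. Sci.}, 2009.
\bibitem{KP} V. Kosoy and V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.
\bibitem{LY} R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. \emph{STOC}, 1994.
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 1992.
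\bibitem{OLO} B. O'Donoghue, T. Lattimore and I. Osband. Matrix games with bandit feedback. \emph{UAI}, 2021.
\bibitem{Reg} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 2009.
\bibitem{Riv} R. Rivest. Learning decision lists. \emph{Mach. Learn.}, 1987.
\bibitem{SGV} A. Saha, P. Gaillard and M. Valko. Improved sleeping bandits with stochastic action sets and adversarial rewards. \emph{ICML}, 2020.
\bibitem{SZ} J. Schneider and J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. \emph{NeurIPS}, 2023.
\bibitem{SLSL} T. Schwarz, J. Li, R. Sim and C. K. Ling. Computing equilibria in games with stochastic action sets. arXiv:2602.16234, 2026.
\bibitem{SL} G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. \emph{Mach. Learn.}, 2005.
\bibitem{TWYS} Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. \emph{ICML}, 2021.
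\end{thebibliography}

\appendix
\section*{\centering Supplementary: One Ordering, Every Subgame}

We use Hoeffding's lemma in the following form. If $X$ takes values in an interval of length $2$, then
\begin{equation}\label{eq:hoeff}
\E[e^{\eps X}]\le\exp\big(\eps\,\E[X]+\eps^2/2\big).
\end{equation}

\section{Appendix for Section~\ref{sec:prob}}\label{app:prob}

\subsection{The bounds of Section~\ref{sec:base}}\label{app:base}

\emph{Copycat.} The argument of \cite{FKT} is unaffected by sleeping. Let $W_t(i,j)$ be the number of rounds $s\le t$ with $(k_s,j_s)=(i,j)$, minus the number with $(k_s,j_s)=(j,i)$. Play an equilibrium of the antisymmetric matrix $W_{t-1}^\top$ on $S_t$. Then $\E[W_{t-1}(k_t,j_t)]\le0$, so $\E\|W_T\|_F^2\le2T$. Hence $\E[R_T]=\frac12\E\ip{W_T,P^\top}\le K\sqrt T$.

\emph{One EXP3 per set.} Sum the EXP3 bound over the sets and apply Cauchy--Schwarz.

\emph{EXP4.} Take one expert for each game whose entries are multiples of $1/T$. It recommends an equilibrium of that game on $S_t$. There are $M\le(2T+1)^{K^2/2}$ experts, and the one nearest to $P$ has expected loss at most $1/T$ per round. For losses in $[0,1]$, EXP4 without uniform mixing has expected regret at most $\sqrt{2TK\log M}$ against each expert \cite[Thm.~4.2]{BC}. Rescaling gives $\E[R_T]\le1+2\sqrt{K^3T\log(2T+1)}$.

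\subsection{Proof of Proposition~\ref{prop:four}}

Let $1,2,3$ be Rock, Paper and Scissors. Let $4$ be a second Paper that loses to the first. Thus $2$ and $4$ beat $1$, $3$ beats $2$ and $4$, $1$ beats $3$, and $2$ beats $4$, each with payoff $1$.

The unique equilibrium of a pair is its winner. The unique equilibria of $\{1,2,3\}$ and $\{1,3,4\}$ are uniform. In the full game, the uniform distribution on $\{1,2,3\}$ is an equilibrium against which action $4$ earns $-1/3$. So no equilibrium uses action $4$, and this equilibrium is also unique.

For positive rates $\rho$, let $\pi^S$ be the stationary distribution on $S$. For $S\ni1$, balance at state $1$ reads
\begin{equation}\label{eq:balance}
\pi^S(1)\sum_{j\in S\setminus\{1\}}\rho_{1j}=\sum_{j\in S\setminus\{1\}}\pi^S(j)\,\rho_{j1}.
\end{equation}
Suppose that $\max_S\gap_S(\pi^S)\to0$ along some sequence of rates. By compactness, $\pi^S$ tends to the unique equilibrium on each of the sets above. On pairs, \eqref{eq:balance} gives $\rho_{21}=o(\rho_{12})$, $\rho_{41}=o(\rho_{14})$ and $\rho_{13}=o(\rho_{31})$. On $\{1,2,3\}$ and $\{1,3,4\}$ it then gives $\rho_{12}/\rho_{31}\to1$ and $\rho_{14}/\rho_{31}\to1$. On the full set, dividing by $\rho_{31}$ and taking the limit gives $2/3=1/3$, a contradiction.

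Hence $\inf_\rho\max_S\gap_S(\pi^S)>0$. Gaps are nonnegative, and $S_t$ is uniform on $15$ sets and independent of the current rates. We can therefore take $c_0$ to be this infimum divided by $15$. \qed

\subsection{Proof of Proposition~\ref{prop:phi}}

We start with an observation about referees, which is also used in App.~\ref{app:lower}. For any map $g$ on $\F$, define the game
\[
P_s^g(j,i):=P_s(j,i)\,\one\{g(c(i))\ne g(c(j))\}.
\]
Every action in the support of $y_{s,z}$ claims $\ip{s,z}$. So for all $i\in S_z$,
\begin{equation}\label{eq:flat}
\sum_jy_{s,z}(j)P_s^g(j,i)=\theta\,\one\{g(c(i))\ne g(\ip{s,z})\}.
\end{equation}
The right side is nonnegative, so $y_{s,z}$ is an equilibrium of $S_z$ in $P_s^g$.

Now let $h=\lfloor\log K/(7\log\log K)\rfloor$ and $m=h^2$, and take a prime $q\in[h^2,2h^2]$. Then $q^{3h}\le K$. Use the referee built in the proof of Lemma~\ref{lem:base}, padded with actions that are never available. Take $g$ to be the identity and draw $z$ uniformly in each round. In that referee a uniform action of $S_z$ has a uniform claim. By \eqref{eq:flat}, uniform play loses $(1-2h/q)(1-1/q)\ge0.99$ per round for large $K$.

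For a deviation $\phi$, let
\[
\psi(z,v)=\Pr_{i\text{ uniform in }S_z}\big[c(\phi(S_z,i))=v\big]-1/q,
\qquad X_\phi(s)=\E_z\big[\psi(z,\ip{s,z})\big].
\]
By \eqref{eq:flat}, the expected regret against $\phi$ is $\theta X_\phi(s)T$. We have $|\psi|\le1$, and $\psi(z,\cdot)$ has mean zero. If $z,z'$ are linearly independent and $s$ is uniform, then $\ip{s,z}$ and $\ip{s,z'}$ are independent and uniform. Therefore
\[
\E_s[X_\phi(s)^2]\le\Pr[z,z'\text{ are linearly dependent}]\le2q^{1-m}.
\]
For a family of at most $q^{m/4}$ deviations, some $s$ thus has $\sum_\phi X_\phi(s)^2\le2q^{1-3m/4}\le q^{-m/2}$. For this $s$, every $|X_\phi(s)|$ is at most $q^{-m/4}$. Finally, $q^{m/4}=K^{\Omega(\log K/\log\log K)}$. \qed

\section{Appendix for Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

\begin{lemma}\label{lem:family}
Let $D>2\log K/\eps^2$, and let $\mathcal F$ be a nonempty family of nonempty subsets of $[K]$. There is a tuple $u\in[K]^D$ that is awake in some member of $\mathcal F$ and satisfies $\gap_S(x_u)\le\eps$ for every $S\in\mathcal F$ in which it is awake.
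\end{lemma}

\begin{proof}
We draw $u=(i_1,\dots,i_D)$ one entry at a time. Given $i_1,\dots,i_{d-1}$, let
\[
V_d:=\bigcup\{S\in\mathcal F:\ i_1,\dots,i_{d-1}\in S\},
\]
and draw $i_d$ from an equilibrium of the subgame $V_d$. The set $V_1$ is nonempty. Since $i_d\in V_d$, some member of $\mathcal F$ contains $i_1,\dots,i_d$. So the process is well defined, and $u$ is always awake in some member of $\mathcal F$.

For $j\in[K]$, let
\[
X_j:=\sum_{d=1}^DP(j,i_d)\,\one\{j\in V_d\}.
\]
Each term lies in $[-1,1]$. Its conditional mean given $i_1,\dots,i_{d-1}$ is at most $0$, because $i_d$ is drawn from an equilibrium of $V_d$. By \eqref{eq:hoeff}, $\E[e^{\eps X_j}]\le e^{\eps^2D/2}$. Hence $\Pr[X_j>\eps D]\le e^{-\eps^2D/2}<1/K$, and some outcome has $X_j\le\eps D$ for all $j$.

Fix this outcome, and suppose $u$ is awake in $S\in\mathcal F$. Then $S\subseteq V_d$ for every $d$. So each $j\in S$ satisfies $\sum_iP(j,i)x_u(i)=X_j/D\le\eps$.
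\end{proof}

To prove the theorem, start with the family $\mathcal F$ of all nonempty sets and an empty list. While $\mathcal F$ is nonempty, append the tuple given by Lemma~\ref{lem:family}, and delete from $\mathcal F$ every set in which it is awake. Each step deletes at least one set, so the process ends and no tuple is repeated. Then append the unused tuples in any order.

Each $S$ is deleted by the first listed tuple that is awake in it, which is $\sigma(S)$. Since $S$ was still in $\mathcal F$ at that step, $\gap_S(x_{\sigma(S)})\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be given by Thm.~\ref{thm:order} at accuracy $\eps/2$. Let $\E_t$ denote expectation given everything before $k_t$ and $\ell_t$ are drawn. We use only that $\ell_t(k_t)\in[-1,1]$ and
\begin{equation}\label{eq:promise}
\E_t[\ell_t(k_t)]\le\eps/2\qquad\text{whenever }u_t=\sigma(S_t).
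\end{equation}

Let $\lambda_s$ denote the levels at the start of round $s$. For $r\in[N]$, define
\[
Z_r(t):=\sum_{s=1}^t\big(\ell_s(k_s)-\eps\big)\,\one\{u_s=\sigma_r=\sigma(S_s),\ \lambda_s(\sigma_r)=r\}.
\]
The indicator is determined before the draws of round $s$. By \eqref{eq:hoeff} and \eqref{eq:promise}, $\exp(\eps Z_r(t))$ is a nonnegative supermartingale starting at $1$. Ville's inequality gives $\Pr[\sup_tZ_r(t)>b]\le e^{-\eps b}=\delta/N$. So with probability at least $1-\delta$, we have $Z_r(t)\le b$ for all $r$ and $t$. Assume this event.

\emph{We claim that the level of $\sigma_r$ never exceeds $r$.} Otherwise, consider the first round $t$ in which some $\sigma_r$ is raised to level $r+1$. Up to that round, $\sigma_1,\dots,\sigma_{r-1}$ all have levels below $r$. The algorithm selects an awake tuple of lowest level. So whenever it selected $\sigma_r$ at level $r$, none of these tuples was awake, which means that $\sigma_r=\sigma(S_s)$. The account of $\sigma_r$ just before its reset is therefore exactly $Z_r(t)\le b$. But the level is raised only when the account exceeds $b$. This proves the claim.

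Now group the first $T$ rounds by the selected tuple and its level. By the claim, there are at most $N^2$ groups. Within a group, the sum of $\ell_t(k_t)-\eps$ is at most $b$ before the last round, and hence at most $b+1$ after it. Summing over the groups gives $R_T-\eps T\le N^2(b+1)$. Each round requires one scan of the $N$ tuples. \qed

\section{Appendix for Section~\ref{sec:lower}}\label{app:lower}

Suppose a vector $z$ is split into $L<q$ blocks $z_1,\dots,z_L$ of equal length. Write $\tilde z$ for the vector-valued polynomial of degree less than $L$ with $\tilde z(k)=z_k$ for $k\in[L]$. For two vectors $s,z$ split in this way,
\begin{equation}\label{eq:sumcheck}
w^*(X):=\ip{\tilde s(X),\tilde z(X)}\quad\text{has degree at most }2L-2,\qquad\sum_{k=1}^Lw^*(k)=\ip{s,z}.
\end{equation}
In both constructions below, the claims and available sets are computed by interpolation and evaluation, so they meet the time requirement.

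\subsection{Proof of Lemma~\ref{lem:base}}

Split $s,z\in\F^{h^2}$ into $h$ blocks. An action is a triple $(w,r,a)$, where $w$ is a polynomial of degree at most $2h-2$, $r\in\F$ and $a\in\F^h$. There are $q^{2h-1}\cdot q\cdot q^h=q^{3h}$ actions. The action claims $\sum_{k=1}^hw(k)$, and it belongs to $S_z$ if $a=\tilde z(r)$.

Distinct polynomials $w,w'$ agree in fewer than $2h$ points. Let $Q(w,w')$ be the first $q-2h$ points of $\F$ at which they differ, and let $Q(w,w)=\emptyset$. Say that $(w,r,a)$ \emph{refutes} $(w',r',a')$ if
\[
r\in Q(w,w')\qquad\text{and}\qquad w(r)=\ip{\tilde s(r),a}.
\]
Define $P_s(i,j)=\one\{i\text{ refutes }j\}-\one\{j\text{ refutes }i\}$. Let $y_{s,z}$ play $(w^*,r,\tilde z(r))$ with $r$ uniform in $\F$. These actions are available, and their claim is correct by \eqref{eq:sumcheck}.

Let $(w',r',a')\in S_z$ have a wrong claim, so that $w'\ne w^*$. To refute an action of $y_{s,z}$, it would need both $w'(r')\ne w^*(r')$ and $w'(r')=\ip{\tilde s(r'),\tilde z(r')}=w^*(r')$. This is impossible. In the other direction, $(w^*,r,\tilde z(r))$ refutes it exactly when $r\in Q(w^*,w')$. This has probability $1-2h/q$, whatever $w'$ is. \qed

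\subsection{Proof of Lemma~\ref{lem:step}}

Split $s,z\in\F^{Lm}$ into $L$ blocks. A new action is a triple $(w,r,i)$, where $w$ is a polynomial of degree at most $2L-2$, $r\in[4L]$, and $i$ is an old action with $c(i)=w(r)$. There are $4Lq^{2L-2}K_0\le q^{2L}K_0$ new actions. The action claims $\sum_{k=1}^Lw(k)$, and it is available for $z$ if $i\in S_{\tilde z(r)}$.

For $w\ne w'$, let $Q=Q(w,w')$ be the first $2L$ points of $[4L]$ at which they differ. Define the gain of $(w,r,i)$ against $(w',r',i')$ as
\begin{equation}\label{eq:step}
\frac{\theta}{4L}\big(\one\{r\in Q\}-\one\{r'\in Q\}\big)+\one\{r=r'\in Q\}\,P_{\tilde s(r)}(i,i'),
\end{equation}
and as $0$ if $w=w'$. This is antisymmetric. At most one of the two terms is nonzero, so it lies in $[-1,1]$.

The new strategy plays $(w^*,r,i)$, with $r$ uniform in $[4L]$ and $i\sim y_{\tilde s(r),\tilde z(r)}$. Such an $i$ lies in $S_{\tilde z(r)}$ and claims $w^*(r)$. So the triple is an available action, and its claim is correct by \eqref{eq:sumcheck}.

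Consider an available action $(w',r',i')$ with a wrong claim, so that $w'\ne w^*$. The first term of \eqref{eq:step} has mean $\frac{\theta}{4L}\big(\frac12-\one\{r'\in Q\}\big)$. If $r'\in Q$, then $c(i')=w'(r')\ne\ip{\tilde s(r'),\tilde z(r')}$, so $i'$ makes a wrong claim to the old referee. The second term therefore has mean $\frac{\theta}{4L}\one\{r'\in Q\}$. The total is $\theta/(8L)$ in both cases. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Parameters.} Set
\[
d=C+1,\qquad h=\Big\lfloor\frac{\log K}{(3+2d)(3C+7)\log\log K}\Big\rfloor,\qquad L=\Big\lfloor\tfrac18(4\eps)^{-1/d}\Big\rfloor.
\]
Let $m=h^2$ if $L=0$, and $m=L^dh^2$ otherwise. In both cases,
\begin{equation}\label{eq:m}
\frac{h^2}{4\cdot16^d\,\eps}\le m\le\frac{h^2}{\eps}\le(\log K)^{C+2}.
\end{equation}
Let $n=m-1$, and let $q$ be the least prime with $q\ge n^3$, so that $q\le2n^3$. For large $K$ we have $L\le h$, $q>2000h$ and $\log q\le(3C+7)\log\log K$.

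Take the referee of Lemma~\ref{lem:base}. If $L\ge1$, apply Lemma~\ref{lem:step} to it $d$ times. The result is an $(m,\theta)$-referee with at most $q^{(3+2d)h}\le K$ actions, which we pad with actions that are never available. If $L=0$, then $\theta\ge0.999$. Otherwise $\theta\ge\frac12(8L)^{-d}\ge2\eps$. In both cases $\eps/\theta\le0.995$.

\textbf{The instances.} Let $\Lambda=\lfloor q/n\rfloor\ge n^2$. For $v\in\F$, let $g(v)$ be the label $\beta\in\{0,\dots,n-1\}$ for which $\Lambda\beta$ is cyclically nearest to $v$, with ties broken in a fixed way.

For $s_0\in\F^n$, put $s=(-s_0,1)$ and use the game $P^g_s$ of \eqref{eq:flat}. In round $t$, draw a fresh LWE sample $(a_t,b_t)$ with noise $e_t$, and an independent uniform label $\beta_t$. Set
\[
z_t=(a_t,\ b_t+\Lambda\beta_t),\qquad S_t=S_{z_t},\qquad y_t=y_{s,z_t}.
\]
The availabilities are i.i.d., and the opponent is a Nash opponent. We have $\ip{s,z_t}=\Lambda\beta_t+e_t$. So $g(\ip{s,z_t})=\beta_t$ unless $|e_t|\ge\Lambda/2$, which has probability at most $2e^{-n^2/9}$ for large $n$.

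\textbf{The distinguisher.} Suppose a learner with total time $\tau$, within the bound of the theorem, has $\E[R_T]\le\eps T$ for every $s_0$. By \eqref{eq:m}, $T\le\tau\le2^{c'n}$, where $c'<1$ can be made as small as we wish by the choice of $c$.

Given pairs $(a_t,b_t)_{t\le T}$, draw the labels $\beta_t$ and run the learner on the sets $S_{z_t}$. When it plays $k_t$, return a $\pm1$ loss with mean
\[
\theta\,\one\{g(c(k_t))\ne\beta_t\}.
\]
None of this requires $s_0$. Choose $t^*\in[T]$ uniformly, and accept if $g(c(k_{t^*}))=\beta_{t^*}$. Reject if the learner exceeds its time or plays an unavailable action.

If the pairs are uniform, then $\beta_t$ is independent of $z_t$ and of all earlier rounds. Hence it is independent of $k_t$, and we accept with probability at most $1/n$.

If the pairs are LWE samples, then by \eqref{eq:flat} the simulation can be coupled with the true interaction except with probability $2Te^{-n^2/9}=o(1)$. In the true interaction,
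\[
\eps T\ge\E[R_T]=\theta\sum_{t=1}^T\Pr\big[g(c(k_t))\ne g(\ip{s,z_t})\big].
\]
So we accept with probability at least $1-\eps/\theta-o(1)\ge0.005-o(1)$.

Sampling each random choice to within $2^{-n^2}$ in total variation changes these probabilities by $o(1)$. Fixing the coins by averaging gives a circuit of size $\mathrm{poly}(\tau,K)$ with advantage greater than $1/n$. Since $\log K=o(n)$, its size is below $2^{\kappa n}$ when $c'$ is small. This contradicts Assumption~\ref{ass}. \qed

\section{Appendix for Section~\ref{sec:ext}}\label{app:ext}

\subsection{Proof of Corollary~\ref{cor:general}}

We use von Neumann's symmetrization. It has the $K^2$ actions $(i,j)$ and the antisymmetric payoff
\[
P\big((i',j'),(i,j)\big)=G(i,j')-G(i',j).
\]
A distribution on $A\times B$ with marginals $x,y$ has gap
\[
\max_{j'\in B}(x^\top G)(j')-\min_{i'\in A}(Gy)(i').
\]
The subtracted term is at most the value of the subgame $(A,B)$. So if the gap is at most $\eps/2$, then $x$ loses at most this value plus $\eps/2$ against every column in $B$.

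Run Tuple-Level on the sets $A_t\times B_t$. Play the first coordinate of the pair it draws, and give it the loss $\ell_t(k_t)-v_t\in[-1,1]$. By Thm.~\ref{thm:order}, this loss satisfies \eqref{eq:promise}. The proof of Thm.~\ref{thm:upper} now applies with $K^2$ in place of $K$. \qed

\subsection{Proof of Theorem~\ref{thm:both}}

We follow the fixed-point construction of \cite{SL,GSD}. Keep a copy of Tuple-Level with $\delta=1/T$, and let $x_t\in\Delta(S_t)$ be its recommendation. Define at most $K^2$ experts $e$, each an affine map $F_{t,e}$ of $\Delta(S_t)$ into itself:
\begin{itemize}
\item Expert $i\to j$ moves the mass of $i$ to $j$ if both are available, and is the identity otherwise.
\item Expert $\star$ maps every distribution to $x_t$.
\end{itemize}
Let $\omega_1$ be uniform on the experts, and let $p_t$ be a fixed point of $\sum_e\omega_t(e)F_{t,e}$.

After the round's mean loss vector $\mu_t$ is fixed, toss a coin $\xi_t\in\{0,1\}$ with mean $\gamma=T^{-1/2}$. If $\xi_t=1$, play from $x_t$ and update only Tuple-Level. If $\xi_t=0$, play from $p_t$ and update only the weights:
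\[
\omega_{t+1}(e)\propto\omega_t(e)\exp\big(-\eta\hat\ell_t(e)\big),\qquad
\hat\ell_t(e)=\frac{F_{t,e}(p_t)(k_t)}{p_t(k_t)}\cdot\frac{1+\ell_t(k_t)}2,\qquad
\eta=2\sqrt{\frac{\log K}{KT}}.
\]

All weights are positive, so each $F_{t,e}(p_t)$ is supported within the support of $p_t$. Condition on the past, $S_t$, $\mu_t$ and $\xi_t=0$. By the fixed-point equation, $\ip{\omega_t,\hat\ell_t}-\hat\ell_t(e)$ has mean $\frac12\ip{p_t-F_{t,e}(p_t),\mu_t}$. The same equation gives $\ip{\omega_t,\hat\ell_t^{\,2}}\le1/p_t(k_t)$, which has mean at most $K$.

For nonnegative losses, exponential weights over $M$ experts has regret at most $\eta^{-1}\log M+\frac\eta2\sum_t\ip{\omega_t,\hat\ell_t^{\,2}}$. Hence, for every expert $e$,
\begin{equation}\label{eq:hedge}
\E\sum_{t=1}^T(1-\xi_t)\ip{p_t-F_{t,e}(p_t),\mu_t}\le2\Big(\frac{2\log K}{\eta}+\frac{\eta KT}{2}\Big)=4\sqrt{KT\log K}.
\end{equation}
For $e=(i\to j)$, the left side is the expected internal regret on the rounds with $\xi_t=0$. The other rounds add at most $2\gamma T=2\sqrt T$. This proves the first guarantee.

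In a game, the rounds with $\xi_t=1$ form a valid run of Tuple-Level, since $\xi_t$ is tossed before $k_t$ and $\ell_t$ are drawn. The failure event in Thm.~\ref{thm:upper} contributes at most $\delta T=1$ to the expectation. Therefore
\[
\gamma\,\E\sum_{t=1}^T\big(\ip{x_t,\mu_t}-\eps\big)=\E\sum_{t=1}^T\xi_t\big(\ell_t(k_t)-\eps\big)\le N^2(b+1)+1.
\]
Combining this with \eqref{eq:hedge} for $e=\star$ gives
\begin{align*}
\E[R_T]&=\E\sum_t\ip{x_t,\mu_t}+\E\sum_t(1-\xi_t)\ip{p_t-x_t,\mu_t}\\
&\le\eps T+\big(N^2(b+1)+1\big)\sqrt T+4\sqrt{KT\log K}.
\end{align*}
Since $b=\eps^{-1}\log(NT)$, this is the second guarantee. \qed

\end{document}
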